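\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wqap}{Wiener Min-QAP}

\title{{\bf The Wiener minimum quadratic assignment problem:\\
easy on a line, hard on three half-lines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Wiener minimum quadratic assignment problem, $n$ given weights are assigned to
$n$ given points on a line. Every pair of points costs its distance times the product
of its two weights. \c{C}ela, Schmuck, Wimer and Woeginger proved that maximizing the
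total cost is NP-hard, and asked whether minimizing it is NP-hard as well.
We solve the minimization problem in strongly polynomial time $O(n^2\log n)$.

We also classify the problem for points on a tree. A single vertex of degree three
already makes it NP-hard. For every fixed number of leaves it has a pseudo-polynomial
algorithm and a fully polynomial time approximation scheme, and without a bound on the
number of leaves it is NP-hard in the strong sense.
\end{abstract}

\medskip
\section{Introduction}
An instance of the \emph{Quadratic Assignment Problem} (QAP) consists of two
$n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$. One looks for a permutation $\pi$
of $\{1,\ldots,n\}$ that optimizes
\begin{equation}
\label{eq:qap}
Z_\pi(A,B) ~=~ \sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}.
\end{equation}
The books \cite{BDM,Cela} survey the problem and the long search for its tractable
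special cases. In most of the classical tractable cases, an optimal permutation can be
written down without looking at the numerical data. This paper is about a case in
which the optimum does depend on the data, and in which the border between easy and
hard can be located exactly.

\subsection{The Wiener Min-QAP}
Let $\alpha_1\le\cdots\le\alpha_n$ be non-negative integer \emph{weights}, and let
$\beta_1\le\cdots\le\beta_n$ be integer \emph{locations} on a line.
The \emph{\wqap} asks to minimize (\ref{eq:qap}) for $a_{ij}=\alpha_i\alpha_j$ and
$b_{ij}=|\beta_i-\beta_j|$. We describe a solution by the weight $w_p=\alpha_{\pi(p)}$
that it assigns to each location $p$, and we write $d(p,q)$ for $b_{pq}$.
The \emph{cost} of the assignment $w$ is
\begin{equation}
\label{eq:cost}
W(w) ~=~ \frac12 Z_\pi(A,B) ~=~ \sum_{p<q} w_p\,w_q\,d(p,q).
\end{equation}
If the weights are access frequencies of records in a linear storage medium, then the
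cost is proportional to the expected travel distance between two independent requests.

For equally spaced locations the organ-pipe arrangement is optimal. This goes back to
Hardy, Littlewood \& P\'olya \cite{HLP}; see also Bergmans \cite{Bergmans} and the
generalization by Burkard \& al \cite{BCRW}. \c{C}ela, Deineko \& Woeginger \cite{CDW}
give an algorithm for block matrices, which takes time $O(q^2q!+n\log n)$ if only $q$
of the $\beta_i$ are distinct. Picard \& Queyranne \cite{PQ} show that a related
problem, in which records of unequal lengths are packed side by side, is NP-hard.

Arbitrary locations were considered by \c{C}ela, Schmuck, Wimer \& Woeginger
\cite{CSWW}. They prove that maximizing (\ref{eq:cost}) is NP-hard, and they solve both
the maximization and the minimization version in pseudo-polynomial time
$O(n^2\sum\alpha_i)$. They single out the complexity of the minimization version as the
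main question left open, and ask whether it is NP-hard. We know of no published
answer.

We show that the answer is no, unless P${}={}$NP: \emph{the {\wqap} can be solved with
$O(n^2\log n)$ arithmetic operations} (Theorem~\ref{th:line}).
Section~\ref{sec:structure} derives optimality conditions in terms of a potential.
Section~\ref{sec:algorithm} uses them to cut the exponentially many partial solutions
down to $O(n^2)$ candidates. Section~\ref{sec:conv} shows that a near-linear algorithm
would have strong consequences for $(\min,+)$-convolution.

\subsection{The weighted Wiener index of a tree}
The problem makes equal sense when the locations are $n$ specified vertices of a tree
with non-negative integer edge lengths, and $d$ is the distance in the tree.
We call this the {\wqap} \emph{on a tree}; the original problem is the case of a path.
The cost (\ref{eq:cost}) is then the Wiener index of a vertex-weighted tree, as studied
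by Klav\v{z}ar \& Gutman \cite{KG} for unit lengths. Goubko \cite{Goubko1,Goubko2}
optimizes this index over trees with prescribed weights and degrees. In our setting the
tree is given, and only the weights move.

A \emph{spider} consists of paths, called its \emph{legs}, that are joined at a common
center. We obtain the following classification.
\begin{itemize}
\itemsep=-0.3ex
\item On trees with two leaves, the problem is strongly polynomial
(Theorem~\ref{th:line}).
\item On trees with at most $\ell$ leaves, for any fixed $\ell\ge3$, it has a
pseudo-polynomial algorithm and a fully polynomial time approximation scheme
(Theorem~\ref{th:fptas}). It is NP-hard already on spiders with three legs
(Theorem~\ref{th:three}).
\item On arbitrary trees, and even on spiders, it is NP-hard in the strong sense
(Theorem~\ref{th:strong}).
\end{itemize}
The hardness for three legs needs a new mechanism. An edge that splits the total weight
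into parts $S$ and $S'$ contributes its length times $SS'$ to the cost. Maximization
therefore rewards balanced splits, which is how {\sc Partition} enters in \cite{CSWW}.
Minimization rewards imbalance at every edge. We show in Section~\ref{sec:complexity}
that three legs can nevertheless be made to reward balance.

\medskip
\section{Complexity of the {\wqap} on spiders}
\label{sec:complexity}
Both hardness proofs pass through an auxiliary problem. Here $e_1,\ldots,e_\ell$ are
the unit vectors of $\mathbb{R}^\ell$.
\begin{quote}
{\sc Problem:} {\sc Signing}
\\[1.0ex]
{\sc Input:} Integers $\rho_1>\cdots>\rho_N\ge1$, and vectors
$y_t=m_t(e_{i_t}-e_{j_t})$ for $1\le t\le N$, where $m_t$ is a positive integer and
$i_t\ne j_t$.
\\[1.0ex]
{\sc Goal:} Find $x\in\{-1,1\}^N$ that maximizes
$\Phi(x)=\sum_{s<t}\rho_t\,\ip{y_s}{y_t}\,x_sx_t$.
\end{quote}

\begin{lemma}
\label{le:signing}
{\sc Signing} reduces in polynomial time to the {\wqap} on a spider with at most $\ell$
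legs. If all $m_t$ equal $1$, then the numbers in the constructed instance are
polynomially bounded in $N$ and $\rho_1$.
\end{lemma}
\proof
Put $c_t=3t\max_s m_s$. There are $2N$ \emph{light} weights $c_t\pm m_t$, whose sum we
denote by $S$, and two \emph{heavy} weights $H$, to be fixed below. Both light weights
with index $t$ are smaller than both light weights with index $t+1$.

Two locations lie at the center (formally, the first leg starts with an edge of length
zero). For every $t$ there is a location $p_t$ on leg $i_t$ and a location $q_t$ on leg
$j_t$. For the moment, both are at distance $\rho_t$ from the center.
The \emph{standard assignment} for $x\in\{-1,1\}^N$ puts the heavy weights at the
center, $c_t+m_tx_t$ at $p_t$, and $c_t-m_tx_t$ at $q_t$.

For $s<t$, two locations with indices $s$ and $t$ are at distance $\rho_s+\rho_t$ if
they lie on different legs, and $2\rho_t$ closer if they lie on the same leg. The cost
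of the pair $p_t,q_t$ does not depend on $x$. Hence in a standard assignment the pairs
of light weights together cost
\begin{equation}
\label{eq:light}
\lambda_0+\sum_{t=1}^N\lambda_tx_t-2\,\Phi(x),
\end{equation}
where the integers $\lambda_0,\ldots,\lambda_N$ are found by expanding the products.
To cancel the linear terms, define
\[ \Gamma=1+\max_{t\ge1}|\lambda_t|, \qquad H=20\,S^2\rho_1\Gamma, \qquad
   \delta_t=-\frac{\lambda_t}{4m_tH}. \]
Move $p_t$ to distance $\rho_t+\delta_t$ and $q_t$ to distance $\rho_t-\delta_t$ from
the center. Note that $|\delta_t|\le\Gamma/(4H)\le1/80$.

Apart from the two central ones, any two locations are at distance at least $1/2$.
So an assignment that does not put both heavy weights at the center costs at least
$H^2/2$. An assignment that does costs at most $4HS\rho_1+2S^2\rho_1<H^2/2$.
More precisely, it costs
\[ 2H\sum_{t}\rho_t\,(w_{p_t}+w_{q_t}) \]
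up to an error of at most $S\Gamma/2+2S^2\rho_1<H/2$. The sum is an integer, and by the
rearrangement inequality it is minimized exactly by the standard assignments.
Thus every optimal assignment is standard.

In a standard assignment, the pairs of a heavy and a light weight cost
\[ 4H\sum_t(c_t\rho_t+m_t\delta_tx_t) ~=~ 4H\sum_tc_t\rho_t-\sum_t\lambda_tx_t. \]
Moving the locations changes (\ref{eq:light}) by at most $S^2\Gamma/(4H)\le1/80$.
The total cost is therefore a constant minus $2\Phi(x)$, up to an error of $1/80$.
Since $\Phi$ is integer-valued, every optimal assignment maximizes $\Phi$.
Multiplying all lengths by $4H\prod_tm_t$ makes them integral.
\qed

\bigskip
We now turn to $\ell=3$ and reduce from the following NP-complete problem \cite{GJ}.
\begin{quote}
{\sc Problem:} {\sc Partition}
\\[1.0ex]
{\sc Input:} Positive integers $q_1,\ldots,q_h$.
\\[1.0ex]
{\sc Question:} Is there $z\in\{-1,1\}^h$ with $\sum_{g}q_gz_g=0$?
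\end{quote}
We first spread the numbers over many scales. Let $K=3000h^2+\sum_gq_g$, and define
\[ s_g=K^g+q_g \mbox{\quad and\quad} s_{2h+1-g}=K^g \mbox{\qquad for $1\le g\le h$.} \]
The sequence $s_1,\ldots,s_{2h}$ is an equivalent instance of {\sc Partition}.
Indeed, a solution for the $q_g$ extends by $z_{2h+1-g}=-z_g$. Conversely, if
$\sum_{g\le2h}s_gz_g=0$, then $\sum_{g\le h}q_gz_g$ is divisible by $K$ and hence zero.

For $1\le g\le2h$ we use a growing scale $F_g$ and a decaying scale $D_g$:
\[ F_g=s_g \mbox{~ for $g\le h$,}\qquad F_g=K^g \mbox{~ for $g>h$,}\qquad
   D_g=K^{2h+1-g}. \]
Then $K^g\le F_g\le2K^g$, and both $s_g/F_g$ and $s_g/D_g$ lie in $(0,1]$.
If $f<g$, then $f\le h$ or $g>h$. This gives the identity
\begin{equation}
\label{eq:key}
\left(1-\frac{s_f}{F_f}\right)\left(1-\frac{s_g}{D_g}\right)=0
\mbox{\qquad for all $f<g$.}
\end{equation}

Every number $s_g$ will be represented by a \emph{triple} of vectors with directions
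\[ v_1=e_1-e_2,\qquad v_2=e_1-e_3,\qquad v_3=e_2-e_3. \]
These satisfy $v_2=v_1+v_3$, $\ip{v_1}{v_2}=\ip{v_2}{v_3}=1$, and $\ip{v_1}{v_3}=-1$.
Put $\xi_g=(1-s_g/F_g)/100$ and $\eta_g=3s_g/(100D_g)$, so that $0\le\xi_g\le0.01$ and
$0\le\eta_g\le0.03$. Define
\begin{eqnarray*}
(\kappa_{g,1},\kappa_{g,2},\kappa_{g,3}) &=& (1+5\xi_g,~2,~7+\xi_g),\\
(\tau_{g,1},\tau_{g,2},\tau_{g,3}) &=& (13-\eta_g,~2,~1-3\eta_g).
\end{eqnarray*}
Our instance of {\sc Signing} has the $6h$ indices $(g,i)$ in lexicographic order, with
\[ y_{g,i}=F_g\,\kappa_{g,i}\,v_i \mbox{\qquad and\qquad}
   \rho_{g,i}=\frac{D_g}{F_g}\cdot\frac{\tau_{g,i}}{\kappa_{g,i}}. \]
The quotient $\tau_{g,i}/\kappa_{g,i}$ lies in $[12,13]$ for $i=1$, equals $1$ for
$i=2$, and lies in $[1/8,1/7]$ for $i=3$. From one triple to the next, $D_g/F_g$ drops
by a factor of at least $K^2/2$. So the $\rho_{g,i}$ are strictly decreasing.
All data are rationals of polynomial length. Clearing denominators only multiplies
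$\Phi$ by a positive constant, and we analyze the unscaled instance.
If $(f,i)$ precedes $(g,j)$, then the coefficient of $x_{f,i}\,x_{g,j}$ in $\Phi$ is
\begin{equation}
\label{eq:coeff}
F_fD_g\;\kappa_{f,i}\,\tau_{g,j}\,\ip{v_i}{v_j}.
\end{equation}

\begin{lemma}
\label{le:lock}
In every maximizer of $\Phi$, the three signs of each triple agree.
\end{lemma}
\proof
By (\ref{eq:coeff}), the terms inside triple $g$ add up to
\[ F_gD_g\,(2\kappa_1\,x_1x_2+2\tau_3\,x_2x_3-\kappa_1\tau_3\,x_1x_3), \]
where we dropped the index $g$ inside the bracket. We have $1\le\kappa_1\le1.05$ and
$0.91\le\tau_3\le1$. Compared with three equal signs, the bracket loses
$2\kappa_1(2-\tau_3)$, $4(\kappa_1+\tau_3)$, or $2\tau_3(2-\kappa_1)$, according to
whether the first, second, or third sign differs from the other two.
Each of these numbers exceeds $1$. So a triple whose signs disagree loses more than
$F_gD_g\ge K^{2h+1}$.

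For $f<g$ we have $F_fD_g\le2K^{2h}$. The nine coefficients between triples $f$ and $g$
thus have total absolute value at most $2K^{2h}\cdot11\cdot16\cdot2=704K^{2h}$.
There are fewer than $2h^2$ pairs of triples, so that all terms between different
triples together have absolute value less than $K^{2h+1}/2$. Hence any sign vector with
a disagreeing triple is worse than any sign vector without one.
\qed

\bigskip
Now let $z_g$ be the common sign of triple $g$. The vectors
\[ u=v_1+3v_3=(1,2,-3) \mbox{\qquad and\qquad} u'=5v_1+v_3=(5,-4,-1) \]
are orthogonal and have squared lengths $14$ and $42$. The numbers $\kappa_{g,i}$ and
$\tau_{g,i}$ were chosen so that
\[ \sum_{i=1}^3\kappa_{f,i}\,v_i=3u+\xi_fu' \mbox{\qquad and\qquad}
   \sum_{j=1}^3\tau_{g,j}\,v_j=3u'-\eta_gu. \]
A triple thus acts on later triples in a direction that is almost orthogonal to the one
in which it reacts to earlier triples, and only the small corrections matter.
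By (\ref{eq:coeff}) and (\ref{eq:key}), the coefficient of $z_fz_g$ for $f<g$ is
\[ F_fD_g\,(126\,\xi_f-42\,\eta_g)
 ~=~ 1.26\,F_fD_g\left(1-\frac{s_f}{F_f}-\frac{s_g}{D_g}\right)
 ~=~ -1.26\,s_fs_g. \]
Consequently $\Phi$ equals a constant minus $0.63\,(\sum_gs_gz_g)^2$. A maximizer of
$\Phi$ minimizes $|\sum_gs_gz_g|$, and so it decides {\sc Partition}.
Together with Lemma~\ref{le:signing} this proves our first theorem.

\begin{theorem}
\label{th:three}
The {\wqap} is NP-hard on spiders with three legs.
\qed
\end{theorem}
Three coordinate half-axes of the rectilinear plane carry the metric of such a spider.
So the problem is also NP-hard for locations in the rectilinear plane.

With many legs, we can encode a graph. Let $G$ be a cubic graph with vertices
$1,\ldots,\ell$ and edges $\{i_t,j_t\}$ for $1\le t\le N$. Put $y_t=e_{i_t}-e_{j_t}$ and
$\rho_t=3N^3-t$. Then $\Phi(x)$ differs by at most $N^3$ from $3N^3$ times the integer
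\[ \sum_{s<t}\ip{y_s}{y_t}\,x_sx_t ~=~ \frac12\,\Big\|\sum_tx_ty_t\Big\|^2-N. \]
Hence a maximizer of $\Phi$ maximizes $\|\sum_tx_ty_t\|^2$. Read $x$ as an orientation
of $G$. A vertex contributes $9$ to this squared length if it is a source or a sink,
and it contributes $1$ otherwise. The vertices of a set can all be made sources or
sinks if and only if the set induces a bipartite subgraph. So we obtain the least
number of vertices whose deletion makes $G$ bipartite.

In a cubic graph this equals the least number of edges whose deletion makes $G$
bipartite \cite{CNR}. (Instead of an edge one may delete one of its ends. Conversely,
deleted vertices can be put back one by one, each on a side that holds at most one of
its neighbors.) Computing the latter number for cubic graphs is NP-hard
\cite{Yannakakis}. The second statement of Lemma~\ref{le:signing} now gives the
following.

\begin{theorem}
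\label{th:strong}
The {\wqap} on spiders is NP-hard in the strong sense.
\qed
\end{theorem}

\medskip
\section{Structure of the {\wqap}}
\label{sec:structure}
Call an instance on a tree \emph{generic} if its weights are positive and pairwise
distinct and its edge lengths are positive. Given any instance, let $C$ be the maximum
of $\alpha_n$, the diameter, and the number of vertices, and let $K=7n^2C^3$.
Replace every weight $\alpha_i$ by $K\alpha_i+i$ and every edge length $\lambda$ by
$K\lambda+1$. Each term in (\ref{eq:cost}) becomes $K^3$ times its old value, plus an
amount between $0$ and $C^3((K+1)^3-K^3)\le7K^2C^3$. These amounts add up to less than
$K^3$.

\begin{observation}
\label{ob:generic}
The perturbed instance is generic, and each of its optimal permutations is optimal for
the original instance.
\qed
\end{observation}

The \emph{potential} of a location $p$ under an assignment $w$ is
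$\phi(p)=\sum_qw_q\,d(p,q)$.

\begin{lemma}
\label{le:potential}
Let $w$ be an optimal assignment for a generic instance on a tree.
\begin{itemize}
\itemsep=-0.3ex
\item[(a)] If $w_p>w_q$, then $\phi(p)<\phi(q)$.
\item[(b)] For every $k$ and every path in the tree, those locations on the path that
carry one of the $k$ largest weights are consecutive.
\end{itemize}
\end{lemma}
\proof
Let $\delta=w_p-w_q>0$. Exchanging the two weights changes the cost by
$\delta\,(\phi(q)-\phi(p))-\delta^2d(p,q)$. This change is non-negative, which gives (a).
Along a path, the distance to any fixed vertex is a convex function of arc length, and
hence so is $\phi$. If $q$ lies between $p$ and $p'$, then
$\phi(q)\le\max\{\phi(p),\phi(p')\}$. By (a), $w_q$ cannot be smaller than both $w_p$ and
$w_{p'}$. This gives (b).
\qed

\bigskip
On a line, (b) says that optimal permutations are pyramidal, as already noted in
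\cite{CSWW}. Our algorithm needs the sharper statement (a).

For the rest of this section and all of the next one, consider a generic instance on a
line, with locations $\beta_1<\cdots<\beta_n$. Let $M_k$ be the sum of the $k$ largest
weights. An \emph{interval} $[i,j]$ is the index set $\{i,\ldots,j\}$.
Let $I$ be an interval of size $k$. We represent an assignment $w$ of the $k$ largest
weights to $I$ by the point $(\mu,c)$ in the plane with
\[ \mu=\sum_{p\in I}w_p\beta_p \mbox{\qquad and\qquad}
   c=\sum_{p,q\in I,~p<q}w_pw_q\,(\beta_q-\beta_p). \]
The points that arise in this way are called \emph{feasible for $I$}.

Fix an optimal assignment $w^*$; it is used only in the analysis.
By Lemma~\ref{le:potential}(b) its $k$ largest weights occupy an interval $I_k$.
Let $P_k=(\mu_k^*,c_k^*)$ be the corresponding feasible point. Let $u_k$ be the total
weight that $w^*$ puts to the left of $I_k$, minus the total weight that it puts to the
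right of $I_k$. Finally, for $s<t$ define the strictly increasing function
\[ \theta_{k,s,t}(\mu) ~=~ \frac{2\mu-M_k(\beta_s+\beta_t)}{\beta_t-\beta_s}. \]
Part (a) of the next lemma is a linear form of the decomposition property of
\cite{CSWW}.

\begin{lemma}
\label{le:rules}
Let $I_k=[i,j]$.
\begin{itemize}
\itemsep=-0.3ex
\item[(a)] The point $P_k$ minimizes $c+u_k\mu$ over all points $(\mu,c)$ that are
feasible for $I_k$.
\item[(b)] Let $s\in\{i-1,i\}$ and $t\in\{j,j+1\}$ with $1\le s<t\le n$.
If $w^*_s>w^*_t$, then $u_k>\theta_{k,s,t}(\mu_k^*)$.
If $w^*_s<w^*_t$, then $u_k<\theta_{k,s,t}(\mu_k^*)$.
\end{itemize}
\end{lemma}
\proof
Keep $w^*$ outside $I_k$, and assign the $k$ largest weights to $I_k$ in any way, with
point $(\mu,c)$. The pairs inside $I_k$ cost $c$. The pairs with exactly one member in
$I_k$ cost
\[ \sum_{q<i}w^*_q\,(\mu-M_k\beta_q)+\sum_{q>j}w^*_q\,(M_k\beta_q-\mu), \]
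which is $u_k\mu$ plus a constant. The cost of the other pairs is constant.
This proves (a).

For (b), consider $d(t,q)-d(s,q)$. It equals $\beta_t-\beta_s$ for $q<i$, it equals
$\beta_s-\beta_t$ for $q>j$, and it equals $\beta_s+\beta_t-2\beta_q$ for $q\in I_k$.
The potentials under $w^*$ therefore satisfy
\[ \phi(t)-\phi(s) ~=~ (\beta_t-\beta_s)\,\big(u_k-\theta_{k,s,t}(\mu_k^*)\big). \]
Now apply Lemma~\ref{le:potential}(a).
\qed

\medskip
\section{An algorithm for the {\wqap}}
\label{sec:algorithm}
By Lemma~\ref{le:rules}(a), only the lower convex hull of the feasible points of an
interval matters. Propagating hulls or envelopes through a dynamic program is a common
device in parametric optimization; see \cite{BFGK} for a recent example.
By itself it does not give a polynomial bound, as parametric shortest paths show
\cite{Carstensen}. Here every partial solution can be extended to the left or to the
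right, so the number of points might double at every stage. We will use
Lemma~\ref{le:rules}(b) to decide the direction in advance for all points of an
interval but one.

A \emph{chain} is a possibly empty sequence of points $Q_r=(\mu_r,c_r)$, $1\le r\le m$,
such that $\mu_1<\cdots<\mu_m$ and such that the numbers
\[ \sigma_r ~=~ -\,\frac{c_{r+1}-c_r}{\mu_{r+1}-\mu_r} \mbox{\qquad for $1\le r<m$} \]
are non-increasing. We set $\sigma_0=+\infty$ and $\sigma_m=-\infty$.
In order of increasing size $k$, we compute for every interval a chain of feasible
points. We maintain the following invariant:
\begin{equation}
\label{eq:inv}
\mbox{The chain of $I_k$ contains the point $P_k$.}
\end{equation}
For $k=1$, the chain of $[i,i]$ consists of the point $(\alpha_n\beta_i,0)$.
Each later stage has three steps.

\paragraph{Splitting.}
Let $[i,j]$ be an interval of size $k<n$ with a non-empty chain $Q_1,\ldots,Q_m$.
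If $i=1$ we send the whole chain to $[i,j+1]$, and if $j=n$ we send it to $[i-1,j]$.
Otherwise, let $\theta=\theta_{k,i-1,j+1}$ and let $h$ be the smallest index in
$\{1,\ldots,m\}$ with $\sigma_h\le\theta(\mu_h)$. Since $\sigma_r-\theta(\mu_r)$
decreases with $r$, this index can be found by binary search.
We send $Q_1,\ldots,Q_h$ to $[i-1,j]$, and we send $Q_h,\ldots,Q_m$ to $[i,j+1]$.
Only the point $Q_h$ is duplicated.

\begin{lemma}
\label{le:split}
If (\ref{eq:inv}) holds for some $k<n$, then $P_k$ is sent from $I_k$ to $I_{k+1}$.
\end{lemma}
\proof
Let $I_k=[i,j]$ and $P_k=Q_r$. The claim is clear if $i=1$, $j=n$, or $r=h$.
Comparing $Q_r$ with its neighbors in Lemma~\ref{le:rules}(a) gives
$\sigma_r\le u_k\le\sigma_{r-1}$.
If $r<h$, then $u_k\ge\sigma_r>\theta(\mu_r)$. Lemma~\ref{le:rules}(b) yields
$w^*_{i-1}>w^*_{j+1}$, and so $I_{k+1}=[i-1,j]$.
If $r>h$, then $u_k\le\sigma_{r-1}\le\sigma_h\le\theta(\mu_h)<\theta(\mu_r)$.
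In this case $w^*_{i-1}<w^*_{j+1}$, and so $I_{k+1}=[i,j+1]$.
\qed

\paragraph{Extending.}
The next weight $a=\alpha_{n-k}$ is placed at the new location. On the points sent to
$[i-1,j]$ and to $[i,j+1]$, respectively, this has the effect
\begin{eqnarray}
\label{eq:left}
(\mu,c) &\mapsto& \big(\mu+a\beta_{i-1},~c+a(\mu-M_k\beta_{i-1})\big),\\
\label{eq:right}
(\mu,c) &\mapsto& \big(\mu+a\beta_{j+1},~c+a(M_k\beta_{j+1}-\mu)\big).
\end{eqnarray}
Both maps preserve differences of first coordinates and shift all $\sigma_r$ by the same
amount. So they turn chains of feasible points into chains of feasible points.
The map that leads from $I_k$ to $I_{k+1}$ turns $P_k$ into $P_{k+1}$.

\paragraph{Merging.}
Now let $[i,j]$ be an interval of size $k\ge2$. It receives a chain $\mathcal R$ from
$[i,j-1]$, extended at the right end, and a chain $\mathcal L$ from $[i+1,j]$, extended
at the left end. Let $\theta=\theta_{k,i,j}$. We write $X=(\mu_X,c_X)$ for the current
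last point of $\mathcal R$, and $Y=(\mu_Y,c_Y)$ for the current first point of
$\mathcal L$, and we put
\[ f(u) ~=~ (c_X+u\mu_X)-(c_Y+u\mu_Y). \]
The chain of $[i,j]$ is built in two phases.
\begin{enumerate}
\itemsep=-0.3ex
\item
As long as both chains are non-empty and $\mu_X\ge\mu_Y$, delete $X$ if
$f(\theta(\mu_Y))\ge0$, and delete $Y$ otherwise.
\item
Append $\mathcal L$ to $\mathcal R$. As long as some point lies strictly above the
segment joining its two neighbors, delete it.
\end{enumerate}
After the first phase, the first coordinates increase strictly along $\mathcal R$ and
then along $\mathcal L$. So the result of the second phase is a chain.
In that phase only the last remaining point of $\mathcal R$ and the first remaining
point of $\mathcal L$ have to be tested, since every other inner point still has its
original neighbors.

\begin{lemma}
\label{le:merge}
The invariant (\ref{eq:inv}) holds for all $k$.
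\end{lemma}
\proof
It holds for $k=1$. Let $k\ge2$ and $I_k=[i,j]$. By induction and
Lemma~\ref{le:split}, the chain that arrives from $I_{k-1}$ contains $P_k$.
We follow this copy of $P_k$ through the first phase. Whenever a deletion takes place
in that phase, $f$ is non-decreasing.

Suppose that the copy lies in $\mathcal L$ and currently plays the role of $Y$.
Then $w^*_i<w^*_j$, and Lemma~\ref{le:rules} gives $u_k<\theta(\mu_Y)$ and $f(u_k)\ge0$.
Hence $f(\theta(\mu_Y))\ge0$, and $Y$ is not deleted.

Suppose that the copy lies in $\mathcal R$ and currently plays the role of $X$.
Then $w^*_i>w^*_j$, and Lemma~\ref{le:rules} gives $u_k>\theta(\mu_X)\ge\theta(\mu_Y)$
and $f(u_k)\le0$. If $X$ is deleted, then $0\le f(\theta(\mu_Y))\le f(u_k)\le0$.
The affine function $f$ then has two distinct zeros, which forces $Y=X=P_k$.
All remaining points of $\mathcal R$ have first coordinate smaller than $\mu_Y$.
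So the phase ends at once, and $P_k$ survives as $Y$.

A point that lies strictly above a segment between two feasible points does not
minimize $c+u\mu$ for any $u$. By Lemma~\ref{le:rules}(a), the second phase does not
delete $P_k$.
\qed

\begin{theorem}
\label{th:line}
An optimal permutation for the {\wqap} on a line can be found with $O(n^2\log n)$
arithmetic operations and comparisons on integers of polynomial length.
In particular, the problem is solvable in strongly polynomial time.
\end{theorem}
\proof
By Observation~\ref{ob:generic} we may assume that the instance is generic.
All points in the chain of $[1,n]$ are feasible, and by Lemma~\ref{le:merge} one of them
is $P_n$. Hence a point of this chain with smallest second coordinate represents an
optimal assignment. To recover it, record for every interval the smallest first
coordinate of a surviving point of $\mathcal L$ (or $+\infty$ if there is none).
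One comparison with this value tells whether a point came from $\mathcal L$ or from
$\mathcal R$, and thus where its smallest weight was placed. We then invert
(\ref{eq:left}) or (\ref{eq:right}) and continue with the smaller interval.

For the running time, regard a point and its image under (\ref{eq:left}) or
(\ref{eq:right}) as the same object. We start with $n$ objects, and each of the $O(n^2)$
splitting steps creates at most one more. So only $O(n^2)$ objects ever exist, and there
are $O(n^2)$ deletions. Altogether, the algorithm performs $O(n^2)$ operations of the
following kinds: a binary search in a chain; splitting a chain; concatenating two
sequences; reading, inserting or deleting a point at or next to an end; and applying a
map
\[ (\mu,c) ~\mapsto~ (\mu+x,~c+y\mu+z) \]
to a whole chain. Maps of this form are closed under composition.

Store each chain in the leaves of a balanced binary search tree that supports splitting
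and concatenation in logarithmic time \cite{Tarjan}. Every node holds the first and the
last point of its subtree, and a pending map that still has to be applied to its
descendants. A map is applied to a whole chain by updating the root. Whenever a node is
visited or restructured, its pending map is first handed down to its children in
constant time. The binary search descends from the root: at each node, the last point
of the left child and the first point of the right child are consecutive points
$Q_r,Q_{r+1}$, and they determine the sign of $\sigma_r-\theta(\mu_r)$.
Thus every operation takes $O(\log n)$ steps.

All stored points are feasible for some interval, and every pending map is a composition
of at most $n$ maps of the forms (\ref{eq:left}) and (\ref{eq:right}).
Fractions are compared by cross-multiplication. So all numbers are integers of
polynomial length.
\qed

\medskip
\section{A reduction from convolution}
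\label{sec:conv}
An instance on a line consists of only $2n$ numbers, so one may hope for a near-linear
algorithm. We show that it would also solve the following problem.
\begin{quote}
{\sc Problem:} {\sc Convolution Bound}
\\[1.0ex]
{\sc Input:} Integers $a_i,b_i,c_i$ for $0\le i<m$, of absolute value polynomial in $m$.
\\[1.0ex]
{\sc Question:} Does $a_i+b_j\ge c_{i+j}$ hold whenever $i+j<m$?
\end{quote}
Let $U=10\,(1+\max_i\max\{|a_i|,|b_i|,|c_i|\})$. For $0\le i,j,k<m$ define
\[ l_i=2(Ui+a_i)-4Um,\qquad z_k=Uk+c_k,\qquad r_j=2(Uj+b_j)+4Um. \]
The sequence $l_0,\ldots,l_{m-1},z_0,\ldots,z_{m-1},r_0,\ldots,r_{m-1}$ increases in
steps of at least $2$. Every $z_k$ is closer to all $z_{k'}$ than to any of the
\emph{outer} points $l_i$ and $r_j$. The $4m$ locations are the outer points and the
\emph{twins} $z_k$ and $z_k+\delta_k$, with $\delta_k\ge0$ fixed below.
There are two heavy weights $H$. The light weights are $1,2,\ldots,2m$ and $2m-2$
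further copies of $2m$.

Suppose for the moment that all $\delta_k$ are zero and that the heavy weights occupy the
$k$th pair of twins. Let $F_k$ be the least possible sum of the light weights times their
distances from $z_k$. It is attained by giving weight $2m$ to all other twins and weight
$t$ to the $t$th farthest outer point. If $d_p$ denotes the distance of the outer point
$p$ from $z_k$, then
\[ F_k ~=~ 4m\sum_{k'}|z_{k'}-z_k|+\sum_pd_p+\sum_{\{p,q\}}\min\{d_p,d_q\}. \]
The terms $d_p$, and the minima for two outer points on the same side, are affine in
$z_k$. The pair $\{l_i,r_j\}$ contributes
\[ (z_k-l_i)-2\max\{0,~U(k-i-j)+c_k-a_i-b_j\}. \]
The maximum equals its first argument if $i+j>k$, and its second argument if $i+j<k$.
Therefore
\[ F_k=E_k-2V_k \mbox{\qquad with\qquad} V_k=\sum_{i+j=k}\max\{0,~c_k-a_i-b_j\}, \]
where $E_k$ is an explicit affine function of $z_k$ plus
\[ 4m\sum_{k'}|z_{k'}-z_k|-2\sum_{i+j<k}\big(U(k-i-j)+c_k-a_i-b_j\big). \]
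All $E_k$ can be computed in total time $O(m)$ by iterated prefix sums.

Let $E=\max_kE_k$ and $\delta_k=2(E-E_k)/H$. If the heavy weights occupy the $k$th pair
of twins, then the least possible cost is
$H^2\delta_k+2HF_k=2H(E-2V_k)$, up to an error that is bounded by a polynomial in $m$ and
$U$, independently of $H$. Choose $H$ as a sufficiently large polynomial in $m$ and $U$.
Then this error is below $H$ and all $\delta_k$ are at most $1$. Moreover, any other
placement of the heavy weights costs at least $H^2$ and is not optimal.
So the optimal cost exceeds $2H(E-1)$ if and only if all $V_k$ vanish.
Scaling the locations by $H$ makes them integral.

\begin{proposition}
\label{pr:conv}
{\sc Convolution Bound} reduces in linear time to the {\wqap} on a line, with $n=4m$ and
with polynomially bounded numbers.
\qed
\end{proposition}
Up to a change of signs, {\sc Convolution Bound} is the problem {\sc MaxConv UpperBound}
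of Cygan \& al \cite{CMWW}. They show that solving it in time $T(m)$ solves
$(\min,+)$-convolution of length $m$ in time $m\,T(\sqrt m)$, up to logarithmic factors.
A near-linear algorithm for the {\wqap} would thus solve $(\min,+)$-convolution on
polynomially bounded integers in time $m^{3/2+o(1)}$. We do not claim that the exponent
in Theorem~\ref{th:line} is optimal, since Alman \& Vassilevska Williams \cite{AVW} have
recently found the first truly subquadratic algorithm for $(\min,+)$-convolution.

\medskip
\section{Minimizing the Wiener index on trees with few leaves}
\label{sec:leaves}
Consider a tree with at most $\ell$ leaves, where $\ell$ is fixed. Partition its vertices
into \emph{pieces}: every vertex of degree at least three is a piece, and so is every
path that remains when these vertices are deleted. There are fewer than $3\ell$ pieces.

We insert the weights in the order $\alpha_n,\alpha_{n-1},\ldots,\alpha_1$, and we require
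that at all times the occupied locations of each piece form a \emph{block} of consecutive
locations. By Observation~\ref{ob:generic} and Lemma~\ref{le:potential}(b), some optimal
assignment arises in this way. The \emph{shape} of a partial assignment is the list of
its blocks. There are $n^{O(\ell)}$ shapes. Its \emph{record} consists of its cost and,
for every non-empty block with first location $s$ and last location $t$, of the three
sums
\[ M=\sum_qw_q,\qquad X=\sum_qw_q\,d(q,s),\qquad Y=\sum_qw_q\,d(q,t) \]
over the locations $q$ of the block.

Suppose that the next weight $a$ is placed at a free location $p$. All paths from $p$ to
a given block enter it through the same end, because the inner vertices of a piece have
degree two. So the block adds either $a(M\,d(p,s)+X)$ or $a(M\,d(p,t)+Y)$ to the cost.
If $p$ starts a new block, this block gets the sums $(a,0,0)$. If $p$ extends a block
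beyond $s$, the sums of that block become
\[ \big(M+a,~~X+M\,d(p,s),~~Y+a\,d(p,t)\big), \]
and the extension beyond $t$ is symmetric. In all cases the new record is an affine
function of the old one. Its coefficients are non-negative integers that depend only on
the shape and on $p$.

A record has at most $9\ell+1$ entries. They are integers between $0$ and
$C=(1+\sum\alpha_i)^2(1+\Delta)$, where $\Delta$ is the diameter of the tree.
Computing all attainable records for all shapes therefore solves the problem in
pseudo-polynomial time.

For an approximation scheme we trim the state space in the usual way \cite{IK,Woeginger}.
Given $0<\eps\le1$, let $\gamma=1+\eps/(2n)$. Call two records of the same shape
equivalent if in each entry they are either both zero or lie in a common range
$[\gamma^r,\gamma^{r+1})$ with $r$ an integer. After each insertion we keep one record
from every class, together with a partial assignment that attains it. This leaves
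$O(2+n\eps^{-1}\log C)^{9\ell+1}$ records per shape. Compare with the optimal assignment
mentioned above. Since all coefficients are non-negative, induction shows that after $k$
insertions we keep a record that has the same shape as the record of this assignment,
and is entrywise at most $\gamma^k$ times as large. Finally, $\gamma^n\le1+\eps$.

\begin{theorem}
\label{th:fptas}
For every fixed $\ell$, the {\wqap} on trees with at most $\ell$ leaves has a
pseudo-polynomial algorithm and a fully polynomial time approximation scheme.
\qed
\end{theorem}

\medskip
\section{Conclusions}
\label{sec:conclusion}
The two versions of the Wiener QAP have the same kind of unimodal optimal solutions and
the same pseudo-polynomial algorithm, but they differ in complexity unless P${}={}$NP.
Maximization is NP-hard on a line, while minimization is strongly polynomial.
Among trees, minimization becomes NP-hard with the third leaf, and it becomes NP-hard in
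the strong sense when the number of leaves is unbounded.

Any network with a vertex of degree at least three contains a small spider with three
legs around that vertex. If locations may be placed anywhere along the edges of a fixed
connected network, our results therefore decide between polynomial solvability and
NP-hardness for every network except the circle. What is the complexity of the {\wqap}
for unequally spaced points on a circle?

The proof of Theorem~\ref{th:three} uses exponentially large edge lengths as well as
exponentially large weights. We do not know whether the problem on three legs remains
NP-hard when only the weights are large. Finally, it would be interesting to know whether
the problem on a line can be solved in time $O(n^{2-\eps})$ for some $\eps>0$.

\end{document}
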